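# Pooled Extremum Monte Carlo Filters: Time-Uniform Convergence at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Extremum Monte Carlo filters extract a signal by regressing simulated states on simulated observations. Blasques, Koopman, and Moussa (2023) proved that the error stays bounded over time in stationary models. They also proved that, for a fixed time series length $T$, the linear version converges to the Kalman filter at rate $\sqrt N$ in the number of simulated paths. We strengthen both results. First, a single filter converges to the optimal filter, uniformly over time, in every correctly specified stationary model. Our main result concerns the linear filter with its regressions pooled over time. For a given number of observed series, its mean squared distance from the Kalman filter is $O(\Lambda/N)$ at every time point, once $N$ exceeds a multiple of $\Lambda\log(2D)$. Here $D$ is the condition number of the variance matrix of the observations, and $\Lambda$ grows at most like $\log D/\log\log D$. The bound has no other dependence on $T$, on the state dimension, or on the memory of the model. A matching lower bound holds for every method based on the same simulated paths. For stationary Gaussian models with a bounded signal-to-noise ratio, the minimax error is of order $\log T/(N\log\log T)$, compared with $T/N$ for the unpooled regression.

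*Keywords:* Kalman filter, Least squares Monte Carlo, Long memory, Minimax rates, State space models.

## 1 Introduction

A state space model (SSM) describes observations $y_t\in\mathbb R^{N_y}$ as noisy functions of a latent state vector $\alpha_t$,

$$y_t=m_t(\alpha_t,\varepsilon_t^y),\qquad \alpha_{t+1}=s_t(\alpha_t,\varepsilon_t^\alpha).\tag{1}$$

The filtering problem is to predict an element $x_t$ of $\alpha_t$ from $y_{1:t}$, for $t=1,\dots,T$. The predictor $x_t^*$ with the smallest expected loss is called the optimal filter. Under the squared error loss it equals $\mathbb E[x_t|y_{1:t}]$, which the Kalman filter computes when the model is linear and Gaussian. A familiar case is the local level model

$$y_t=x_t+\varepsilon_t^y,\qquad x_{t+1}=x_t+\varepsilon_t^x,\tag{2}$$

with independent normal disturbances of variances $\sigma_y^2$ and $\sigma_x^2$.

Blasques, Koopman, and Moussa (2023), henceforth BKM, proposed the *extremum Monte Carlo* (XMC) filter $\widehat x_t^N$. It simulates $N$ paths from (1) and, at each time, regresses the $N$ simulated states on the simulated observations. BKM prove three theorems.

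- Their Theorem 1 gives $\sup_t\|x_t^*-\widehat x_t^N\|_p<\infty$ for strictly stationary models.
- Their Theorem 2 gives $\sqrt N$-convergence of the linear XMC filter to the Kalman filter for a fixed model and a fixed $T$. It assumes that the selected covariate set eventually contains all of $y_{1:t}$.
- Their Theorem 3 allows an infinite past when the state is scalar and stable. With $m$ lags, the error is $O(m/\sqrt N+\varrho^m)$ for some $\varrho<1$, which becomes $O(\log N/\sqrt N)$ at the best $m$.

The constant in their Theorem 2 grows with $T$. Let $V_t$ be the error variance of the Kalman filter. In a Gaussian model, the mean of the inverse Wishart distribution shows that regression on all of $y_{1:t}$ has

$$\|x_t^*-\widehat x_t^N\|_2^2=V_t\,\frac{tN_y}{N-tN_y-1},\qquad N>tN_y+1.\tag{3}$$

More paths than observations are therefore needed. A short window of covariates avoids this, but only if the filter has a short memory.

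This paper shows that neither a short memory nor that many paths are needed in stationary linear models. We simulate paths of twice the length and pool the regression over time. The factor $t$ in (3) is then replaced, up to a constant, by

$$\Lambda=\min\big\{T,\ \min\{k\in\mathbb N:(k!)^2\ge D\}\big\},\tag{4}$$

where $D$ bounds the condition number of $\mathbb V\mathrm{ar}[y_{1:T}]$. The inner minimum behaves like $\log D/(2\log\log D)$, and it is at most 10 for $D\le10^{12}$. We prove that no simulation-based method can improve on $\Lambda$ by more than a constant factor. For general nonlinear models, we show that under correct specification the boundedness in BKM's Theorem 1 can be strengthened to convergence.

The closest earlier work on pooled least squares is by Tu, Frostig, and Soltanolkotabi (2024). They obtain the rate for independent data without mixing assumptions when the number of paths is at least of the order of the number of regressors, here $TN_y$. Shekhtman, Zhou, Ziemann, Matni, and Tu (2025) extend this line to likelihood methods by first estimating the law of an entire path. Results for few paths, such as Goldenshluger and Zeevi (2001) and Ziemann, Tu, Pappas, and Matni (2024), rely on decaying dependence. Bounds based on system identification depend on the dimension and stability of the state (Tsiamis, Matni, & Pappas, 2020). Eldar, Li, Musco, and Musco (2020) estimate any Toeplitz variance matrix in spectral norm from a number of paths that is polylogarithmic in $T$, but turning such a bound into a regression bound costs a power of $D$. Our bound is sublogarithmic in $D$ and contains no factor $\log T$.

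For nonlinear models, time-uniform results on learned filters are given by Bishop and Bonilla (2023) and Al-Jarrah, Hosseini, and Taghvaei (2024), under stability conditions on the optimal filter. Van Handel (2009) proves time-average consistency of particle filters under ergodicity. Our consistency result uses neither condition.

Section 2 describes the pooled method, and Section 3 states the results. Section 4 discusses examples, and Section 5 concludes. Proofs are collected in the appendix.

## 2 The pooled extremum Monte Carlo method

### 2.1 The filtering algorithm

Let $Y_{s,t}=(y_s',y_{s-1}',\dots,y_{s-t+1}')'$ contain the $t$ most recent observations at time $s$, and let $\Gamma_t=\mathbb V\mathrm{ar}[Y_{t,t}]$. Under stationarity, the regression of $x_s$ on $Y_{s,t}$ has the same coefficients for every $s\ge t$. Algorithm 1 uses $T$ values of $s$ from each path. Its only input besides the simulations is a lower bound $\sigma^2>0$ on the eigenvalues of $\Gamma_T$, such as the smallest eigenvalue of the measurement noise variance.

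> **Algorithm 1** Pooled linear XMC filter.
>
> 1. **Simulate**: Draw $N$ independent paths $(x^{(i)}_{1:2T},y^{(i)}_{1:2T})$.
>
> 2. **Fit**: For $t=1,\dots,T$, compute
> $$\widehat\beta_t=\arg\min_b\ \frac1{NT}\sum_{i=1}^N\sum_{s=T+1}^{2T}\big(x_s^{(i)}-b'Y_{s,t}^{(i)}\big)^2+\frac{\sigma^2}{N}|b|^2 .$$
>
> 3. **Predict**: At the actual data, set $\widehat x_t^N=\widehat\beta_t'Y_{t,t}$.

The whole conditioning set is used, so no covariates have to be selected. The regressors are nested in $t$, so one Cholesky factorization serves all $T$ regressions. As in BKM, only the last step is performed in real time.

### 2.2 Steady state filtering

BKM's steady state approach carries over directly. For $t>T$, we set $\widehat x_t^N=\widehat\beta_T'Y_{t,T}$, so that $T$ plays the role of the window size.

## 3 Stability and convergence

Throughout, the actual data are independent of the simulated paths. They have the same law as these paths, except in Section 4.4. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p=(\mathbb E|\cdot|^p)^{1/p}$, with the expectation taken over both the simulations and the data.

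We begin with general nonlinear models and the loss $|u|^p$. Round each element of the last $\min\{t,k\}$ observations down to a multiple of $2^{-k}$, and clip it to $[-k,k]$. Let $\mathbb F_{k,t}$ consist of all functions of these rounded values with range in $[-k,k]$. They are constant on at most $M_k=(2^{k+1}k+1)^{kN_y}$ cells.

The *partition filter* minimizes $\sum_i|x_t^{(i)}-f(y_{1:t}^{(i)})|^p$ over $\mathbb F_{k,t}$, taking the smallest minimizer in each cell. We let $k=k_N\to\infty$ so slowly that $k^pM_k=O(\log N)$. This is an XMC filter in the sense of BKM, and its definition does not involve the model.

**Theorem 1** (Time-uniform consistency). *Let $\{(x_t,y_t)\}_{t\in\mathbb N}$ be strictly stationary with $\|x_1\|_p<\infty$ for some $p\ge1$, and let $\{x_t^*\}$ be an optimal filter for the loss $|u|^p$. As $N\to\infty$, the partition filter satisfies*

$$\sup_{t\in\mathbb N}\big(\|x_t-\widehat x_t^N\|_p^p-\|x_t-x_t^*\|_p^p\big)\to0 .$$

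*If $p>1$, then also $\sup_{t\in\mathbb N}\|x_t^*-\widehat x_t^N\|_p\to0$.*

*Proof.* See Appendix A.1. □

The proof is elementary. It combines the monotonicity of the optimal risk, noted by BKM, with standard arguments from universal prediction (Algoet, 1994; Györfi, Kohler, Krzyżak, & Walk, 2002).

**Remark 1.** No rate holds uniformly over the models of Theorem 1. Let the $y_t$ be independent random signs, and let $x_t=h(y_{t-T+1:t})$ for a table $h$ of $2^T$ signs. Then $x_T^*=x_T$, while $N$ paths of length $2T$ reveal at most $2NT$ entries of $h$. Averaging over a random table shows that every method has mean squared error at least $1-2NT2^{-T}$ for some $h$.

For linear filtering there is a uniform rate. Let $x_t^{\mathrm K}=\beta_t'Y_{t,t}$ be the linear projection of $x_t$ on $y_{1:t}$, and let $V_t=\|x_t-x_t^{\mathrm K}\|_2^2$. In a linear SSM, $x_t^{\mathrm K}$ is the Kalman filter. In a Gaussian model it equals $x_t^*$. The following is our main result.

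**Theorem 2** (Uniform convergence to the Kalman filter). *Suppose that:*

*A2.1 The process $\{(x_t,y_t)\}$ is covariance stationary, with mean zero and finite fourth moments.*

*A2.2 The eigenvalues of $\Gamma_T$ lie in $[\sigma^2,D\sigma^2]$.*

*A2.3 For some $\gamma\ge1$, every quadratic form in $(x_{1:2T},y_{1:2T})$ has at most $\gamma$ times the variance that it has under the Gaussian law with the same first two moments.*

*Let $\kappa=16\gamma N_y\Lambda$, with $\Lambda$ as in (4). For all $N$ and all $t\le T$, the filter of Algorithm 1 satisfies*

$$\|x_t^{\mathrm K}-\widehat x_t^N\|_2\le\Big(2+4ND\,2^{-N/(25\kappa)}\Big)\left(\frac{\kappa V_t}{N}+\frac{\|x_1\|_2^2}{N^2}\right)^{1/2}.\tag{5}$$

*The first factor is at most 3 whenever*

$$N\ge50\kappa\log_2(200\kappa D).\tag{6}$$

*Proof.* See Appendix A.2. □

Assumption A2.2 is a quantitative form of BKM's assumption that the observations are linearly independent. Assumption A2.3 holds with $\gamma=1$ for Gaussian models. It also holds for linear models driven by independent standardized shocks $\xi_j$ with $\mathbb E\xi_j^4\le2\gamma+1$, because for symmetric $Q$,

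$$\mathbb V\mathrm{ar}[\xi'Q\xi]=2\sum_{j\ne l}Q_{jl}^2+\sum_j(\mathbb E\xi_j^4-1)Q_{jj}^2\le2\gamma\sum_{j,l}Q_{jl}^2 .$$

The state may have infinite dimension, and the process need not be ergodic.

**Corollary 1** (Infinite horizon). *Suppose A2.1–A2.3 hold for every $T$ with the same $\sigma$, $D$, and $\gamma$. There is a constant $C$, independent of $N$ and $T$, such that:*

*(a) The filter that applies Algorithm 1 with $T=t$ at time $t$ satisfies $\sup_{t\in\mathbb N}\|x_t^{\mathrm K}-\widehat x_t^N\|_2^2\le C/N$.*

*(b) The steady state filter satisfies $\|x_t^{\mathrm K}-\widehat x_t^N\|_2^2\le C/N+V_T-V_t$ for all $t\ge T$. The same holds for an infinite past, with $\lim_tV_t$ in place of $V_t$.*

*Proof.* Part (a) follows from (5). For Part (b), write the error as $(x_t^{\mathrm K}-\beta_T'Y_{t,T})+(\beta_T-\widehat\beta_T)'Y_{t,T}$. The first term is orthogonal to $Y_{t,T}$ and has variance $V_T-V_t$. The second is bounded by (5). □

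The uniform version of A2.2 holds whenever the spectral density of $\{y_t\}$ is bounded above and away from zero. No smoothness of the spectral density is needed. In the setting of BKM's Theorem 3 with nonsingular measurement noise, Part (b) improves their bound $O(m/\sqrt N+\varrho^m)$ to $O(1/\sqrt N+\varrho^m)$. Their restriction $m/\sqrt N\to0$ disappears, and the rate $\sqrt N$ is attained.

Algorithm 1 fits $TN_y$ coefficients to $NT$ data points, so one might expect an error of order $N_y/N$. The next result shows that the extra factor $\Lambda$ is unavoidable, and that stationarity cannot be dropped.

**Theorem 3** (Lower bound). *Fix $N$, $T$, $N_y$, and $D\ge1$. Let $\widehat x_T$ be any measurable function of the actual observations $y_{1:T}$ and of $N$ simulated paths $(\alpha_{1:2T}^{(i)},y_{1:2T}^{(i)})$.*

*(a) There is a stationary linear Gaussian SSM with $\|x_T\|_2^2\le2$, satisfying A2.2 with $\sigma=1$, for which*

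$$\|x_T^*-\widehat x_T\|_2^2\ge\frac1{480}\min\Big\{1,\frac{N_y\Lambda}{N}\Big\}.$$

*(b) If time-varying system matrices are allowed in place of stationarity, the bound increases to $\frac1{11}\min\{1,N_yT/N\}$.*

*Proof.* See Appendix A.3. □

Under (6), the minimax mean squared error over the models in Part (a) is therefore $N_y\Lambda/N$ up to universal constants, and Algorithm 1 attains it.

Theorem 2 rests on two auxiliary results. The first bounds the variance of the sample moments from a single path.

**Lemma 1** (Variance of one path). *Let A2.1–A2.3 hold, fix $t\le T$, and set $Z_s=\Gamma_t^{-1/2}Y_{s,t}$. Let $u_{T+1},\dots,u_{2T}$ be linear functions of $(x_{1:2T},y_{1:2T})$ with $\|u_s\|_2\le\nu$. Then $W=T^{-1}\sum_{s=T+1}^{2T}Z_su_s$ satisfies $\|W-\mathbb EW\|_2^2\le\kappa\nu^2$.*

*Proof.* See Appendix A.4. □

The idea is that a frequency band of width $2/T$ carries only $O(N_y\Lambda)$ of the $tN_y$ degrees of freedom of the regression. Polynomial approximation is used for a related purpose in signal reconstruction by Avron et al. (2019). We combine the bands by Gallagher's (1967) large sieve argument.

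The second result controls the inverse of the sample second moment matrix. Matrix Chernoff bounds (Tropp, 2012) would require $N$ to grow with the logarithm of its dimension, and hence with $T$. The bound below is free of the dimension.

**Lemma 2** (Dimension-free inversion). *Let $(A_i,v_i)$, $i=1,\dots,N$, be independent pairs, each consisting of a positive semidefinite matrix and a square integrable vector. Suppose that $\mathbb EA_i=I$ and that, for some $\kappa\ge1$, $\|(A_i-I)a\|_2^2\le\kappa|a|^2$ for every fixed vector $a$. Let $\bar A$ and $\bar v$ be the sample averages, and let $R\succeq\epsilon I$ be a fixed symmetric matrix with $\epsilon>0$. Then*

$$\|(\bar A+R)^{-1}\bar v\|_2\le\big(2+4\epsilon^{-1}2^{-N/(25\kappa)}\big)\|\bar v\|_2 .$$

*Proof.* See Appendix A.5. □

The proof expands the inverse along the Hoeffding (1948) decomposition, in the spirit of the resolvent estimates of Combes and Thomas (1973). It does not require the smallest eigenvalue of $\bar A$ to be bounded away from zero.

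## 4 Filter properties: illustrations and discussion

### 4.1 Long memory

Let a scalar $y_t$ be the sum of a signal with variance at most one and independent white noise with variance one. Let the model be stationary and Gaussian with $\|x_t\|_2^2\le2$. The signal may be fractionally integrated, close to a unit root, or a sum of undamped cycles. In every case A2.2 holds with $\sigma=1$ and $D=1+T$.

For large $T$, the model constructed in Appendix A.3 with this $D$ belongs to the class. Theorems 2 and 3 thus show that the minimax mean squared error over the class is of order

$$\frac{\log T}{N\log\log T}$$

whenever $N$ exceeds a universal multiple of $(\log T)^2$.

### 4.2 Unit roots

The local level model (2) is covered after differencing. With diffuse initialization, its Kalman filter equals $y_t$ plus the projection of $x_t-y_t$ on $\Delta y_2,\dots,\Delta y_t$. The pair $(x_t-y_t,\Delta y_t)$ is stationary, and it satisfies A2.2 for every $T$ with $\sigma=\sigma_x$ and $D=1+4\sigma_y^2/\sigma_x^2$. BKM's estimates for the Nile data give $D<43$, so $\Lambda\le4$ for a series of any length.

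### 4.3 Intractable model densities

In the stochastic volatility model with stable noise studied by BKM, $\log y_t^2$ is the sum of a Gaussian autoregression and independent noise with finite moments of all orders. After centering, Corollary 1 applies, and the stable density never has to be evaluated. The limit is the best linear filter in $\log y_t^2$, which is the filter of Harvey, Ruiz, and Shephard (1994). Time-uniform convergence to the optimal nonlinear filter is supplied by Theorem 1, without a rate.

### 4.4 Misspecification

Suppose the actual observations follow any law with $\mathbb E[Y_{t,t}Y_{t,t}']\preceq c\,\Gamma_t$. Appendix A.2 bounds $\|\Gamma_t^{1/2}(\widehat\beta_t-\beta_t)\|_2$ by the right-hand side of (5). The distance between $\widehat x_t^N$ and the Kalman filter of the assumed model is therefore at most $\sqrt c$ times that bound.

A fixed path of observations is the special case $c=Y_{t,t}'\Gamma_t^{-1}Y_{t,t}$. For stationary models, the pooled filter thus has the pointwise convergence of BKM's Theorem 2, with no assumption on covariate selection.

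## 5 Conclusion

In every correctly specified stationary model, simulation and regression can approximate the optimal filter uniformly over time. For linear filtering, pooling reduces the mean squared error from order $TN_y/N$ to order $\Lambda N_y/N$, whatever the memory or dimension of the state. This order is minimax optimal under (6). The exact minimax error remains open when $N$ lies between $N_y\Lambda$ and the threshold in (6).

## Appendix A Proofs

### A.1 Proof of Theorem 1

Let $\rho_t=\|x_t-x_t^*\|_p^p\le\|x_1\|_p^p$, and let $\rho_{k,t}$ be the smallest risk in $\mathbb F_{k,t}$. By stationarity, a predictor can be shifted forward one period without changing its risk. Hence $\rho_t$ and $\rho_{k,t}$ are non-increasing in $t$.

For fixed $t$, we have $\rho_{k,t}\to\rho_t$ as $k\to\infty$. Indeed, bounded continuous functions of $y_{1:t}$ are dense in $\mathcal L^p$, and each is the bounded pointwise limit of its rounded versions. For every $t_0$, monotonicity gives

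$$\sup_t(\rho_{k,t}-\rho_t)\le\max_{t\le t_0}(\rho_{k,t}-\rho_t)+\rho_{t_0}-\inf_t\rho_t .$$

Letting $k\to\infty$ and then $t_0\to\infty$ shows that the left-hand side tends to zero.

Next, let $P_N$ and $P$ denote the simulation average and the expectation. Put $\psi_c(x)=\partial_c|x-c|^p$, which is defined for $c\neq x$ and set to zero otherwise. Then

$$\sup_{f\in\mathbb F_{k,t}}\big|(P_N-P)(|x_t-f|^p-|x_t|^p)\big|\le\sum_{\text{cells }E}\int_{-k}^k\big|(P_N-P)(1_E\,\psi_c(x_t))\big|\,dc .$$

Take $r=2$ if $p\le2$, and $r=p/(p-1)$ otherwise. For $|c|\le k$ we have $\|\psi_c(x_t)\|_r\le p(\|x_1\|_p+k)^{p-1}$. For independent centered variables and $1\le r\le2$, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_i\xi_i|^r\le2\sum_i\mathbb E|\xi_i|^r$. Each integrand therefore has mean at most $4N^{1/r-1}p(\|x_1\|_p+k)^{p-1}$.

The excess risk of the empirical minimizer within $\mathbb F_{k,t}$ is at most twice the supremum above. Hence

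$$\sup_t\big(\|x_t-\widehat x_t^N\|_p^p-\rho_{k,t}\big)\le16pkM_k(\|x_1\|_p+k)^{p-1}N^{1/r-1}\to0 ,$$

which completes the proof of the first claim.

For $p>1$ we use the uniform convexity of $\mathcal L^p$ (Clarkson, 1936). For each bounded subset and each $\delta>0$, there is $\delta'>0$ such that any $U,\widetilde U$ in the subset with $\|U-\widetilde U\|_p\ge\delta$ satisfy

$$\big\|(U+\widetilde U)/2\big\|_p^p\le\big(\|U\|_p^p+\|\widetilde U\|_p^p\big)/2-\delta' .$$

Take $U=x_t-x_t^*$ and $\widetilde U=x_t-\widehat x_t^N$, which are bounded in $\mathcal L^p$ uniformly in $t$ and $N$. The left-hand side is the risk of the average of the two filters, so it is at least $\rho_t$. Thus $\|x_t^*-\widehat x_t^N\|_p\ge\delta$ forces an excess risk of at least $2\delta'$. For large $N$, the first claim excludes this at every $t$. □

### A.2 Proof of Theorem 2

Fix $t\le T$ and drop it from $\Gamma_t$, $\beta_t$, and $\widehat\beta_t$. Let $Z_s=\Gamma^{-1/2}Y_{s,t}$ and $e_s=x_s-\beta'Y_{s,t}$. For path $i$, define

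$$A_i=\frac1T\sum_{s=T+1}^{2T}Z_s^{(i)}Z_s^{(i)\prime},\qquad g_i=\frac1T\sum_{s=T+1}^{2T}Z_s^{(i)}e_s^{(i)} .$$

Stationarity gives $\mathbb EA_i=I$, $\mathbb Eg_i=0$, and $\|e_s\|_2^2=V_t$. Applying Lemma 1 with $u_s=a'Z_s$ and with $u_s=e_s$ gives

$$\|(A_i-I)a\|_2^2\le\kappa|a|^2,\qquad\|g_i\|_2^2\le\kappa V_t .$$

Put $\Delta=\Gamma^{1/2}(\widehat\beta-\beta)$ and $R=(\sigma^2/N)\Gamma^{-1}$. The normal equations of Algorithm 1 read

$$(\bar A+R)\Delta=\bar v,\qquad v_i=g_i-R\Gamma^{1/2}\beta .$$

Since $\Gamma$ is a principal submatrix of $\Gamma_T$, Assumption A2.2 gives $(ND)^{-1}I\preceq R\preceq N^{-1}I$. Moreover, $|\Gamma^{1/2}\beta|=\|x_t^{\mathrm K}\|_2\le\|x_1\|_2$. Therefore

$$\|\bar v\|_2^2\le\kappa V_t/N+\|x_1\|_2^2/N^2 .$$

The actual data are independent of $\Delta$, so $\|x_t^{\mathrm K}-\widehat x_t^N\|_2=\|\Delta\|_2$. Lemma 2 with $\epsilon=1/(ND)$ now yields (5).

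Finally, $\log_2z\le z$ for all $z>0$. Under (6), this gives

$$\log_2(4ND)=\log_2(200\kappa D)+\log_2\frac{N}{50\kappa}\le\frac{N}{25\kappa},$$

so the first factor in (5) is at most 3. □

### A.3 Proof of Theorem 3

*Step 1: a general bound.* All models below have the form

$$x_s=a'\zeta_s+u_s,\qquad a\in[-q^{-1/2},q^{-1/2}]^q .$$

Here $\zeta_s\in\mathbb R^q$ is a linear function of the other state elements, with $\mathbb V\mathrm{ar}[\zeta_T]=I$. The joint law of those elements and the observations does not depend on $a$. The process $u_s$ is an independent stationary Gaussian AR(1) with unit variance and coefficient $\phi$. Thus $\|x_T\|_2^2\le2$, and $x_s$ obeys the linear state equation $x_{s+1}=a'\zeta_{s+1}+\phi(x_s-a'\zeta_s)+\text{noise}$.

Let $\widehat\zeta=\mathbb E[\zeta_T|y_{1:T}]$ and $\Sigma=\mathbb V\mathrm{ar}[\widehat\zeta]$, so that $x_T^*=a'\widehat\zeta$. We may assume that $\widehat x_T$ has finite risk. Given the simulations, project it in $\mathcal L^2$ onto the span of the elements of $\widehat\zeta$, and write the projection as $\widehat a'\widehat\zeta$ with $\widehat a$ in the range of $\Sigma$. Then $\widehat a$ is a function of the simulations alone, and

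$$\|x_T^*-\widehat x_T\|_2^2\ge\mathbb E[(\widehat a-a)'\Sigma(\widehat a-a)].$$

The Fisher information for $a$ in one simulated path is

$$\mathcal I=\mathbb E[\zeta_1\zeta_1']+\frac1{1-\phi^2}\sum_{s=2}^{2T}\mathbb E\big[(\zeta_s-\phi\zeta_{s-1})(\zeta_s-\phi\zeta_{s-1})'\big].$$

Suppose that $\mathcal I\preceq\iota I$. Give $a$ the prior density $\prod_j\sqrt q\cos^2(\pi\sqrt q\,a_j/2)$, whose information matrix is $\pi^2qI$. For each unit vector $w$, the van Trees inequality (Gill & Levit, 1995) bounds the Bayes mean of $(w'(\widehat a-a))^2$ from below by $1/(Nw'\mathcal Iw+\pi^2q)$. Summing over the eigenvectors of $\Sigma$ shows that, for some $a$,

$$\|x_T^*-\widehat x_T\|_2^2\ge\frac{\operatorname{tr}\Sigma}{N\iota+\pi^2q}.\tag{7}$$

*Step 2: Part (b), and Part (a) for $\Lambda\le6$.* Let the $y_s$ be independent standard normal vectors, with the last $T$ of them stored in the state. Take $\phi=0$ and $q=TN_y$.

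For Part (b), set $\zeta_T=Y_{T,T}$ and $\zeta_s=0$ for $s\ne T$. Then $\Sigma=I$ and $\iota=1$, so (7) gives the claim.

For Part (a), set $\zeta_s=Y_{s,T}$ for all $s$, with presample values included in the initial state. This model is stationary, with $\Sigma=I$ and $\iota=2T$. The bound (7) becomes $N_y/(2N+\pi^2N_y)\ge\frac1{12}\min\{1,N_y/N\}$, which suffices when $\Lambda\le6$.

*Step 3: the model for $\Lambda\ge7$.* Let $k=\lfloor(\Lambda-1)/6\rfloor$. Then $k\ge\Lambda/12$ and $2k\le T$. By (4),

$$D>((6k)!)^2\ge(6k/e)^{12k}\ge(3k)^{8k}.\tag{8}$$

For $j=1,\dots,k$, put $\omega_j=j/(kT)$ and

$$z_j(s)=\xi_j\cos(\omega_js)+\widetilde\xi_j\sin(\omega_js),\qquad s\in\mathbb R,$$

with independent standard normal coefficients. Each $z_j$ is stationary with unit variance, and is generated by a two-dimensional rotation of the state. Let the $N_y$ elements of $y_s$ be independent copies of

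$$b\sum_{j=1}^kz_j(s)+\varepsilon_s,\qquad b^2=\frac{D-1}{Tk},$$

where $\varepsilon_s$ is standard Gaussian white noise. Over $T$ periods, the variance matrix of each signal has trace $D-1$. Hence A2.2 holds with $\sigma=1$.

Let $\zeta_s$ collect all $q=kN_y$ cycles, and take $\phi=1-1/T$. Then $1-\phi^2\ge1/T$, and

$$\mathbb E\big(z_j(s)-\phi z_j(s-1)\big)^2=(1-\phi)^2+2\phi(1-\cos\omega_j)\le2/T^2 .$$

The cycles are independent, so $\mathcal I$ is diagonal and we may take $\iota=5$.

*Step 4: the observations separate the cycles.* Let $\ell=\lfloor T/(2k)\rfloor\ge T/(4k)$, and let $B$ be the lag operator. For fixed $j$, consider the lag polynomial

$$\frac{1+B+\dots+B^{\ell-1}}{\ell}\prod_{l\ne j}\big(1-2\cos(\ell\omega_l)B^\ell+B^{2\ell}\big).$$

It has degree $d=(2k-1)\ell-1<T$ and symmetric coefficients. It annihilates $z_l$ for every $l\ne j$. Applied to $z_j$ at time $T$, it returns $G\,z_j(T-d/2)$, where

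$$|G|\ge\cos(1/2)\prod_{l\ne j}|2\cos(\ell\omega_j)-2\cos(\ell\omega_l)| .$$

Each factor in the product is at least $(4/\pi^2)\ell^2|\omega_j^2-\omega_l^2|\ge1/(16k^4)$, because $|j^2-l^2|\ge3$. Since $\cos^2(1/2)\ge3/4$, we get $G^2\ge\frac34(256k^8)^{-(k-1)}$.

The absolute coefficients of the product over $l\neq j$ sum to at most $4^{k-1}$. The filtered white noise thus has variance at most $16^{k-1}/\ell$. By (8), the ratio of this variance to $b^2G^2$ is at most

$$\frac{16k^2(4096k^8)^{k-1}}{3(D-1)}\le1 .$$

The filtered observation therefore has squared correlation at least $\frac12\cos^2(\omega_jd/2)\ge3/8$ with $z_j(T)$. It follows that every diagonal element of $\Sigma$ is at least $3/8$. Now (7) gives

$$\|x_T^*-\widehat x_T\|_2^2\ge\frac{3q/8}{5N+\pi^2q}\ge\frac1{40}\min\Big\{1,\frac qN\Big\}\ge\frac1{480}\min\Big\{1,\frac{N_y\Lambda}N\Big\}.\qquad\square$$

### A.4 Proof of Lemma 1

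*Step 1: reduction to an operator norm.* Each element of $W$ is a quadratic form in the path. By A2.3, it suffices to treat the Gaussian case with $\gamma=1$. Define the positive semidefinite $T\times T$ matrices $K_{sr}=\mathbb E[Z_s'Z_r]$ and $U_{sr}=\mathbb E[u_su_r]$. The Gaussian fourth moment formula gives

$$\|W-\mathbb EW\|_2^2=\frac{\operatorname{tr}(KU)}{T^2}+\frac1{T^2}\sum_{s,r}\mathbb E[Z_su_r]'\,\mathbb E[Z_ru_s].$$

The elements of $Z_s$ are orthonormal, so Bessel's inequality gives $|\mathbb E[Z_su_r]|\le\nu$. Also $\operatorname{tr}U\le T\nu^2$. The right-hand side is therefore at most $(\|K\|_{\mathrm{op}}/T+1)\nu^2$. It remains to prove that

$$\|K\|_{\mathrm{op}}\le15\,TN_y\Lambda.\tag{9}$$

Let $\mu$ be the matrix spectral measure of the observations, so that $\mathbb E[y_{s+h}y_s']=\int e^{\mathrm ih\omega}d\mu(\omega)$. Put $\Phi(\omega)=(I,e^{\mathrm i\omega}I,\dots,e^{\mathrm i(t-1)\omega}I)$. Then $\mathbb E[Y_{s,t}Y_{r,t}']=\int e^{\mathrm i(s-r)\omega}\,\Phi^*d\mu\,\Phi$, and hence

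$$K_{sr}=\int e^{\mathrm i(s-r)\omega}d\eta(\omega),\qquad\eta(J)=\operatorname{tr}\Big(\Gamma_t^{-1}\int_J\Phi^*d\mu\,\Phi\Big).$$

Here $\eta$ is a nonnegative measure on the circle with total mass $tN_y$.

*Step 2: the mass of a narrow band.* Let $J=J(\omega_0)=\{\omega:|\omega-\omega_0|\le1/T\}$. We claim that

$$\eta(J)\le\tfrac73N_y\Lambda.\tag{10}$$

If $\Lambda=T$, this follows from the total mass. We may therefore assume that $(\Lambda!)^2\ge D$.

For $w\in\mathbb C^{N_y}$, evaluate the quadratic form of $\Gamma_T$ at the vector $(e^{-\mathrm ij\omega_0}w)_{j=0}^{T-1}$. On $J$ we have $|\sum_{j=0}^{T-1}e^{\mathrm ij(\omega-\omega_0)}|\ge T\cos(1/2)$. Assumption A2.2 thus gives $\frac34T^2\,w^*\mu(J)w\le D\sigma^2T|w|^2$, so that

$$\operatorname{tr}\mu(J)\le\frac{4N_yD\sigma^2}{3T}.$$

Consider the operator $\mathcal T:a\mapsto\Phi\Gamma_t^{-1/2}a$ from $\mathbb C^{tN_y}$ to $\mathcal L^2(J,\mu)$. Since $\int_J\Phi^*d\mu\,\Phi\preceq\Gamma_t$, its singular values are at most one. Their squares sum to $\eta(J)$.

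Replace each $e^{\mathrm ij\omega}$ in $\Phi$ by its Taylor polynomial of degree $\Lambda-1$ at $\omega_0$. This defines an operator $\mathcal T_0$ of rank at most $N_y\Lambda$. On $J$, each remainder is at most $|j(\omega-\omega_0)|^\Lambda/\Lambda!\le1/\Lambda!$. In the Hilbert–Schmidt norm,

$$\|\mathcal T-\mathcal T_0\|_{\mathrm{HS}}^2\le\frac{t\,\operatorname{tr}\mu(J)}{\sigma^2(\Lambda!)^2}\le\frac43N_y .$$

The largest $N_y\Lambda$ squared singular values of $\mathcal T$ sum to at most $N_y\Lambda$. By the Eckart–Young theorem, the others sum to at most $\|\mathcal T-\mathcal T_0\|_{\mathrm{HS}}^2$. This proves (10).

*Step 3: combining the bands.* For a unit vector $c=(c_{T+1},\dots,c_{2T})'$, let $F(\omega)=|\sum_sc_se^{\mathrm i(s-\bar s)\omega}|^2$, where $\bar s$ is the midpoint of the indices. Then $c'Kc=\int F\,d\eta$. Since $|s-\bar s|\le T/2$, Parseval's identity and the Cauchy–Schwarz inequality give

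$$\int_0^{2\pi}F=2\pi,\qquad\int_0^{2\pi}|\dot F|\le2\pi T ,$$

where $\dot F$ is the derivative. Integration by parts on the two halves of $J(\omega)$ yields

$$F(\omega)\le\frac T2\int_{J(\omega)}F+\frac12\int_{J(\omega)}|\dot F| .$$

Integrate this inequality against $\eta$. By Fubini's theorem and (10),

$$c'Kc\le\tfrac73N_y\Lambda\,(\pi T+\pi T)\le15\,TN_y\Lambda ,$$

which is (9). □

### A.5 Proof of Lemma 2

We may assume that each pair $(A_i,v_i)$ takes finitely many values. To see this, replace it by its conditional expectations along an increasing sequence of finite $\sigma$-fields that generates it. By Jensen's inequality, this preserves the hypotheses and does not increase $\|\bar v\|_2$. Martingale convergence and Fatou's lemma then give the general case.

Let $m=\lfloor N/(25\kappa)\rfloor-1$, so that $2^{-m}\le4\cdot2^{-N/(25\kappa)}$. If $m\le0$, the claim follows from $\bar A+R\succeq\epsilon I$. Assume from now on that $m\ge1$.

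*Step 1: decomposition.* Let $\mathcal H$ be the finite-dimensional Hilbert space of vector-valued functions of the $N$ pairs, with norm $\|\cdot\|_2$. Let $E_i$ be the operator that integrates out pair $i$. The $E_i$ are commuting orthogonal projections. Hence $\mathcal H$ is the orthogonal sum, over $S\subseteq\{1,\dots,N\}$, of the ranges $\mathcal H_S$ of

$$\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i .$$

We say that $f=\sum_Sf_S$ has degree at most $j$ if $f_S=0$ for all $|S|>j$. The vector $\bar v$ has degree at most one.

View $A_i$ and $R$ as multiplication operators on $\mathcal H$. Then $A_i$ commutes with $E_j$ for $j\ne i$, and $E_iA_iE_i=E_i$. Splitting $A_i$ into blocks with respect to $E_i$ gives $\bar A+R=\mathcal G+\mathcal B+\mathcal B^*$, where

$$\mathcal G=R+\frac1N\sum_i\big[E_i+(I-E_i)A_i(I-E_i)\big],\qquad\mathcal B=\frac1N\sum_i(A_i-I)E_i .$$

*Step 2: bounds at low degree.* The operator $\mathcal G$ is positive definite and maps each $\mathcal H_S$ into itself. Because $A_i\succeq0$, its eigenvalues on $\mathcal H_S$ are at least $1-|S|/N$. Since $m\le N/25$, every $f$ of degree at most $m$ satisfies

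$$\|\mathcal G^{-1}f\|_2\le\tfrac{25}{24}\|f\|_2 .\tag{11}$$

The operator $(A_i-I)E_i$ vanishes on $\mathcal H_S$ if $i\in S$. If $i\notin S$, it maps $\mathcal H_S$ into $\mathcal H_{S\cup\{i\}}$, with norm at most $\sqrt\kappa$ by independence. Thus $\mathcal B$ raises the degree by one, and $\mathcal B^*$ lowers it by one. For $f$ of degree at most $m$, orthogonality and the Cauchy–Schwarz inequality give

$$\|\mathcal Bf\|_2^2=\frac1{N^2}\sum_{|S|\le m+1}\Big\|\sum_{i\in S}(A_i-I)f_{S\setminus\{i\}}\Big\|_2^2\le\frac{\kappa(m+1)}{N^2}\sum_S\sum_{i\in S}\|f_{S\setminus\{i\}}\|_2^2\le\frac{\|f\|_2^2}{25}.$$

The last step holds because each component of $f$ occurs at most $N$ times in the double sum. By duality, the same bound holds for $\mathcal B^*f$, since this function also has degree at most $m$. Together with (11), we obtain

$$\|(\mathcal B+\mathcal B^*)\mathcal G^{-1}f\|_2\le\tfrac5{12}\|f\|_2 .\tag{12}$$

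*Step 3: a finite expansion of the inverse.* Set $f^{(0)}=\bar v$ and $f^{(j+1)}=-(\mathcal B+\mathcal B^*)\mathcal G^{-1}f^{(j)}$. Then $f^{(j)}$ has degree at most $j+1$, so (11) and (12) apply to it for all $j\le m-1$. In particular, $\|f^{(j)}\|_2\le(5/12)^j\|\bar v\|_2$ for $j\le m$.

By construction, $(\bar A+R)\mathcal G^{-1}f^{(j)}=f^{(j)}-f^{(j+1)}$. Summing over $j$ and inverting gives

$$(\bar A+R)^{-1}\bar v=\sum_{j=0}^{m-1}\mathcal G^{-1}f^{(j)}+(\bar A+R)^{-1}f^{(m)} .$$

The sum has norm at most $\frac{25}{24}\cdot\frac{12}7\|\bar v\|_2\le2\|\bar v\|_2$. The last term has norm at most $\epsilon^{-1}2^{-m}\|\bar v\|_2\le4\epsilon^{-1}2^{-N/(25\kappa)}\|\bar v\|_2$. □
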